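# Learning quadratic neural networks with bounded memory: optimal scaling laws in samples and epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest risk that an algorithm with $M$ bits of memory can reach in $p$ passes over $n$ samples from a noisy quadratic teacher $y=\sum_{i\le r}\lambda_i(\langle\theta_i,x\rangle^2-1)+\sigma\epsilon$ of extensive width $r\le d^{1-c}$. A feature of polynomially small strength $\lambda_j$ becomes learnable when $np$ crosses

$$\mathsf T_j=\frac d4\,\log\frac{d^2}{M}\,\Big(\frac{\sigma^2}{\lambda_j^2}+2\sum_i\min\Big\{1,\frac{\lambda_i^2}{\lambda_j^2}\Big\}\Big).$$

The lower bound applies to every architecture and optimizer. A polynomial-time algorithm matches it, including the constant, for up to $\log^{1-c}d$ epochs, once the memory exceeds the effective parameter count by a polylogarithmic factor. In this range, a repeated sample is worth exactly as much as a fresh one. For $\lambda_i\propto i^{-\alpha}$ with $\alpha<1/2$, vanishing risk requires $np=\big(\frac12+\frac{\sigma^2}{4(1-2\alpha)}\big)dr\log\frac{d^2}M$. The sample complexity $dr$ conjectured by Ben Arous, Erdogdu, Vural and Wu is therefore correct up to one logarithm, which no one-pass learner with $d^{2-c}$ bits can remove.

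## 1 Introduction

We consider regression on samples from the teacher network

$$y=\sum_{i=1}^r\lambda_i\big(\langle\theta_i,x\rangle^2-1\big)+\sigma\epsilon,\qquad x\sim\mathcal N(0,I_d),\quad\epsilon\sim\mathcal N(0,1),\tag{1}$$

with unknown orthonormal features $\theta_i$. Ben Arous, Erdogdu, Vural and Wu [BEVW25] analyzed gradient flow and online SGD for a student of width $r_s$, when $r\asymp d^\beta$ and $\lambda_i\propto i^{-\alpha}$. Three of their findings are our starting point.

- *Plateaus.* Each feature stays hidden for a time proportional to $\log(d/r_s)$ and then emerges abruptly.
- *Additivity.* Up to a common factor, the emergence time of a feature depends only on its own coefficient.
- *Sample size.* For $\alpha<1/2$, online SGD succeeds with $dr^{1+\alpha}\operatorname{polylog}d$ samples. They conjecture that the optimal order is $dr$.

**Model size as memory.** A student of width $r_s$ stores about $dr_s$ numbers. Its plateau length $\log(d/r_s)$ can thus be read as $\log(d^2/M)$, where $M$ is its memory. This suggests that the plateau has a cause more general than gradient descent.

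> ***Q1:** What is the best learning curve for (1) among all algorithms with $M$ bits of memory?*

**Repeated data.** Online SGD reads each sample once. In language models, a few epochs over the same data are almost as useful as fresh data, and further epochs eventually stop helping [M+23]. A learner with bounded memory has a reason to reread, because it retained little on the first pass.

> ***Q2:** How much is an additional epoch worth to the best such algorithm?*

### 1.1 Our Contributions

Write $L_M=\log(d^2/M)$. Our theorems hold for general spectra, and Table 1 specializes them to power laws.

1. In Section 3, we prove that no learner finds feature $j$ before $np$ reaches $\mathsf T_j$.
2. In Section 4, we give an algorithm that attains this threshold for every $p\le\log^{1-c}d$, and we deduce exact scaling laws. The range of $p$ is nearly maximal, since the law fails when $p\gg\log d$.

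| Decay | One pass of SGD [BEVW25] | Best learner with $M$ bits and $p$ passes |
|---|---|---|
| $\alpha=0$ | $n=dr\operatorname{polylog}d$ suffices | risk jumps from 1 to 0 at $np=\frac{\sigma^2+2}4drL_M$ |
| $0<\alpha<\frac12$ | $n=dr^{1+\alpha}\operatorname{polylog}d$ suffices | explicit curve, reaching 0 at $np=\big(\frac12+\frac{\sigma^2}{4(1-2\alpha)}\big)drL_M$ |
| $\alpha>\frac12$ | finitely many features | risk $\sim C_{\alpha,\sigma}\,(np/dL_M)^{-\frac{2\alpha-1}{2\alpha}}$ |

*Table 1: Scaling laws for (1). Corollary 1 states the conditions and constants.*

Three difficulties shape the proofs.

- *The lower bound must be sharp at every step.* Information about a feature grows geometrically, so any constant lost in the growth rate is lost in the threshold. We track the Fisher information of the learner's history and identify this rate exactly.
- *The features are coupled.* Unlearned features act as label noise. Revealing all features but one would remove this noise and lose the whole second term of $\mathsf T_j$. We show that no learner can subtract it ahead of schedule.
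- *Reused samples are dependent.* After one pass, the learner's state depends on every sample it will read again. Both bounds therefore need estimates that hold uniformly over the state.

### 1.2 Additional Related Works

**Scaling laws and data reuse.** With unlimited memory, [DKLM26] obtained optimal rates for hierarchical multi-index models, including the exponent in the last row of Table 1. In the cavity calculation of [NB26], unlearned features add to the noise variance. We prove a dynamical form of this effect under a memory constraint. The $d\log d$ cost of online SGD for one feature appears in [BGJ21], and [Dey26] found the sharp constant for Oja's algorithm. Gains from data reuse are shown in [K+26] for single-index models and in [Y+25] for linear regression. These four results concern specific algorithms.

**Memory lower bounds.** Memory–sample tradeoffs are known for discrete problems [Raz17], high-precision linear regression [SSV19, OAI26], and tensor PCA and non-Gaussian component analysis [DH24, P+26]. Geometric growth of information underlies the matrix–vector query bound of [SER18]. We know of no published bound that gives the factor $L_M$ for (1), or a sharp multi-epoch threshold at extensive width. Section 5 credits the techniques we borrow.

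## 2 Background and Problem Setting

### 2.1 Student-teacher Setting

**Teacher Network.** Let $\lambda_1\ge\dots\ge\lambda_r>0$ with $\sum_i\lambda_i^2=1$. Put $\Theta=(\theta_1,\dots,\theta_r)$, $S=\sum_i\lambda_i\theta_i\theta_i^\top$ and $f_S(x)=x^\top Sx-\operatorname{tr}S$. Define

$$R_j=\sum_{i>j}\lambda_i^2,\qquad r_j=j+\frac{R_j}{\lambda_j^2},\qquad \mathsf T_j=\frac{dL_M}4\Big(\frac{\sigma^2}{\lambda_j^2}+2r_j\Big).$$

**Learner.** An $(n,p,M)$-learner reads $n$ independent samples from (1) a total of $p$ times, in the same order each time. Between samples it keeps a state in $\{0,1\}^M$. Each update is an arbitrary measurable function of the state, the current sample, the time and a random seed. The output $\hat f$ is a function of the final state and the seed. The learner may know $\sigma$ and the $\lambda_i$.

We fix $c,\sigma>0$ and $\varepsilon\in(0,1)$, let $d\to\infty$, and assume

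$$r\le d^{1-c},\qquad d\le M\le d^{2-c},\qquad d^{-1/c}\le\lambda_j\le d^{-c}.\tag{2}$$

### 2.2 Risk and Alignment

The excess risk is $\mathcal R(\hat f)=\frac12\mathbb E_x(\hat f-f_S)^2$. For a quadratic predictor, $\mathcal R(f_{\hat S})=\|\hat S-S\|_F^2$. The optimal risk is $\mathcal R^\star=\inf\sup_\Theta\mathbb E\,\mathcal R(\hat f)$, where the infimum is over $(n,p,M)$-learners. As in [BEVW25], the alignment of a matrix $W$ with $\theta_i$ is the squared length of the projection of $\theta_i$ onto its column space.

## 3 Lower Bound: Arbitrary Learners

**Theorem 1.** *Assume (2), $p\le\log^2d$ and $np\le(1-\varepsilon)\mathsf T_j$. Let $\Theta$ be Haar distributed. The following hold uniformly over $(n,p,M)$-learners.*

1. ***Alignment:** Any matrix with at most $d^{1-c}$ columns that is computed from the final state has expected alignment $o(1)$ with each $\theta_i$, $i\ge j$.*
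2. ***Risk:** With probability $1-o(1)$, we have $\mathcal R(\hat f)\ge(1-o(1))R_{j-1}$.*

**Remark 1.**

- Suppose a student of width $r_s\le d^{1-c}$ has weights and optimizer state that fit in $dr_s\operatorname{polylog}d$ bits. Then $L_M\sim\log(d/r_s)$. No change of loss, activation or optimizer removes the plateau factor of [BEVW25].
- The optimal emergence times are not additive. Each stronger feature delays feature $j$ by $dL_M/2$ sample reads. Each weaker feature $i$ delays it by the fraction $\lambda_i^2/\lambda_j^2$ of that amount.

## 4 Upper Bound: Cross-fitted Power Iteration

Given a batch of $B$ samples and a current estimate $\hat S$, set

$$\hat Y(\hat S)=\hat S+\frac1{2B}\sum_{(x,y)\text{ in the batch}}\big(y-f_{\hat S}(x)\big)xx^\top.$$

For fixed $\hat S$, this matrix has mean $S$, and its noise decreases as $\hat S$ improves. We call $\hat S$ the control variate. The algorithm only needs products $\hat YW$ with thin matrices $W$, which it accumulates one sample at a time.

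Choose a small constant $\eta$, then a large constant $m$, then a large constant $K$. Let $k=\lfloor M/(d\log^6d)\rfloor$ and $V_0=\sigma^2+10$. For $1\le b\le m$, put

$$\mu_b=\lambda_j\sqrt{m/b},\qquad J_b=\#\{i:\lambda_i\ge\mu_b\},\qquad V_b=\sigma^2+2R_{J_b}+\eta.$$

Split the data into $K$ consecutive *folds*, each made of $\lceil\log^2d\rceil$ batches of size $B$. After each fold, reserve $2m$ further batches of size $\lceil d\lambda_j^{-2}\log\log d\rceil$. The visits to folds are grouped into $m$ consecutive *stages*, whose lengths are given in (7).

> **Algorithm 1.** Run in parallel one student $(b,I)$ for each $b\le m$ and each set $I$ of at most $2(m-b)$ folds. Set $\hat S_{0,I}=0$ for all $I$. Student $(b,I)$ proceeds as follows.
>
> 1. Initialize $W$ as an independent standard Gaussian $d\times k$ matrix.
> 2. *Feature learning.* At each visit to a fold $\kappa\notin I$ in a stage $b'\le b$, let $\kappa^+$ be the next fold outside $I$ in cyclic order. For each batch of $\kappa$, update
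> $$W\leftarrow W+\frac{4B\mu_b}{dV_{b'-1}}\,\hat Y\big(\hat S_{b'-1,\,I\cup\{\kappa,\kappa^+\}}\big)W.$$
> 3. *Fine-tuning.* When stage $b$ ends, form $\hat Y(0)$ and $\hat Y'(0)$ from reserved batches $2b-1$ and $2b$ after the current fold. Let $\Pi$ project onto the columns of $\hat Y(0)W$. Let $\hat S_{b,I}$ be a best rank-$J_b$ approximation of $\Pi\hat Y'(0)\Pi$.
>
> Output $\hat S_{m,\emptyset}$, or $0$ if its Frobenius norm exceeds 3.

By induction on $b$, the estimate $\hat S_{b,I}$ does not depend on the folds in $I$.

**Theorem 2.** *Assume (2), $M\ge dr_j\log^{13}d$, $p\le\log^{1-c}d$ and $np\ge(1+\varepsilon)\mathsf T_j$. Then Algorithm 1 can be run as a polynomial-time $(n,p,M)$-learner. For every $\Theta$, with probability $1-d^{-\omega(1)}$, its risk is at most $R_j+o(\lambda_j^2r_j)$.*

**Neural scaling laws.** The two theorems together determine the optimal risk.

**Corollary 1.** *Let $\lambda_i\propto i^{-\alpha}$ and $r\asymp d^\beta$ with $\beta\in(0,1)$. Let $M\le d^{2-c}$ and $p\le\log^{1-c}d$.*

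- *Heavy-tailed regime. Suppose $M\ge dr\log^{13}d$ and $np/(drL_M)\to t>0$. If $0<\alpha<1/2$, then $\mathcal R^\star\to1-u^{1-2\alpha}$, where $u$ is the largest number in $[0,1]$ with*
$$\frac{(\sigma^2+2)u^{2\alpha}-4\alpha u}{4(1-2\alpha)}\le t.$$
*If $\alpha=0$, then $\mathcal R^\star\to1$ for $t<(\sigma^2+2)/4$, and $\mathcal R^\star\to0$ for $t>(\sigma^2+2)/4$.*
- *Light-tailed regime. Let $\alpha>1/2$ and $j_*=\big(\frac{4np}{\zeta(2\alpha)\sigma^2dL_M}\big)^{1/(2\alpha)}$. If $d^c\le j_*=o(r)$ and $M\ge dj_*\log^{14}d$, then*
$$\mathcal R^\star=(1+o(1))\,\frac{j_*^{1-2\alpha}}{(2\alpha-1)\zeta(2\alpha)}.$$

**Remark 2.**

- Letting $d\to\infty$ and then $\sigma\to0$, the heavy-tailed threshold for vanishing risk becomes $np=\frac12drL_M$ for every $\alpha<1/2$. The factor $r^\alpha$ in [BEVW25] can thus be removed, although we use a different algorithm to do so.
- The exchange of samples for epochs fails for $p\gg\log d$. If $\alpha<1/2$ and $n=o(dr)$, then $\mathcal R^\star\to1$ whatever the memory and the number of passes (Appendix B.3).

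## 5 Overview of Proof Techniques

### 5.1 Proof Sketch of Theorem 1

We cut the data into blocks and record the learner's state after each block, as in the reduction from streaming to communication [AMS99, DH24]. In the spirit of [BHÖ20], we measure progress on $\theta_i$ by the Fisher information $\mathcal J_i$ of this record. Constant alignment requires $\mathcal J_i\gtrsim d^2$.

Suppose that the features after the $\ell$-th are still unlearned. We show that reading $B$ samples multiplies $\mathcal J_i$ by at most

$$1+\frac{(4+o(1))B\lambda_i^2}{d(\sigma^2+2R_\ell)}$$

and adds $O(M)$. So $\log\mathcal J_i$ must climb by $L_M$, and integrating the rate gives $\mathsf T_j$. The estimate has three steps.

1. **Random projection.** We examine the score along a random subspace orthogonal to the teacher. The inputs along this subspace are pure noise, and the learner retains little of them.
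2. **Integration by parts.** An identity on the sphere bounds the retained part of a block's score by the score already accumulated. This gives the rate $4\lambda_i^2/(d\sigma^2)$ per sample.
3. **Gaussian comparison.** We compare the unlearned features with independent noise, which replaces $\sigma^2$ by $\sigma^2+2R_\ell$. The comparison uses a pointwise form of the inequality between internal and external information [BBCR10].

Rare runs that learn early could dominate the Fisher information. We remove them by truncating likelihoods, an idea from [Raz17, P+26]. Our truncation takes a minimum with a constant, which cannot increase Fisher information.

### 5.2 Proof Sketch of Theorem 2

Each student runs a block Oja iteration [Oja82, MCJ13], which we analyze through the matrix tangent used for the noisy power method [HP14]. Let $\tau=4B\mu^2/(dV)$. One step multiplies the squared signal of strength $\mu$ by $(1+\tau)^2$ and the squared noise by $1+\tau$. Their ratio grows at the rate of the lower bound.

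Control variates [JZ13] reduce $V$ as features are learned. A nested form of cross-fitting [C+18] keeps each control variate independent of the fold on which it is used. The iterate still depends on that fold. However, the matrix we track lies close to a thin subspace determined by the preceding fold and its control variate, and our estimates hold uniformly near this subspace. The random initialization enters only at the end, through the range-finding argument of [HMT11].

## 6 Conclusion

For quadratic teachers of extensive width, the optimal risk under a memory constraint depends on samples, epochs and memory only through $np/\log(d^2/M)$, in the ranges stated above.

**Beyond the present regime.** We do not determine the crossover at $p\asymp\log d$, or the risk when $M$ is too small to store the learnable features. The lower bound also uses Gaussian label noise of fixed positive variance and a fixed reading order. Exactly noiseless labels and reshuffling between epochs remain open.

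## A Preliminaries for Proofs

**Proof organization.** Appendix B derives the main results from Propositions 1 and 2. These are proved in Appendices C and D.

**Notation and Definitions.** We write $L=\log d$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. Positive constants $C,c'$ may depend on $c,\sigma,\varepsilon$ and change between lines. An event is *negligible* if its mass is $d^{-\omega(1)}$, and "w.o.p." means outside a negligible event.

We use three standard facts.

**(F1)** [BGL14] Let $\nu_0\propto e^{-\mathcal H}$ be a probability measure on a compact connected Riemannian manifold with $\mathrm{Ric}+\nabla^2\mathcal H\succeq\kappa>0$. Then $\operatorname{Var}_{\nu_0}f\le\kappa^{-1}\mathbb E_{\nu_0}|\nabla f|^2$, and
$$\frac\kappa2W_2^2(\nu,\nu_0)\le\mathrm{KL}(\nu\|\nu_0)\le\frac1{2\kappa}\mathbb E_\nu\Big|\nabla\log\frac{d\nu}{d\nu_0}\Big|^2.$$
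The unit sphere of $\mathbb R^N$ has Ricci curvature $N-2$. The group $SO(N)$ has curvature $(N-2)/2$ when the generators of coordinate-plane rotations are orthonormal. Projecting from $SO(N)$ gives $W_2^2\le C\,\mathrm{KL}/N$ for Haar frames in Frobenius distance.

**(F2)** [Ver10] For $m\ge n$, the singular values of a standard Gaussian $m\times n$ matrix lie within $\sqrt n+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$. A standard Gaussian vector $g$ satisfies $|Yg|\le\|Y\|_F+t\|Y\|$, except with probability $e^{-t^2/2}$. Also, Jensen's inequality for $e^{\langle v,g\rangle}$ gives $|\mathbb E[g\mid g\in A]|^2\le2\log(1/\mathbb P(g\in A))$.

**(F3)** [Tro12] Let $Z_b$ be independent centered symmetric matrices of size at most $d$, with $\|Z_b\|\le R$ and $\|\sum\mathbb EZ_b^2\|\le v$. Then $\mathbb P(\|\sum Z_b\|>t)\le2d\exp\big(-\frac{t^2/2}{v+Rt/3}\big)$.

## B Proofs for Main Results

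### B.1 Proof of Theorem 1

Fix the seed. Put $\eta=\varepsilon/5$, $a_i=\lambda_i/\sigma$ and $\bar a=a_j\max\{1,(\sigma^2\eta)^{-1/2}\}$. Let $\ell_0=\#\{i:a_i>\bar a\}$. Then $\ell_0<j$ and $\ell_0\le\eta\sigma^2/\lambda_j^2$.

**Transcripts.** A *block* consists of $d$ consecutive samples. A *window* consists of $w=\lfloor L^{-5}\bar a^{-2}\rfloor$ consecutive blocks, and has $B=wd$ samples. Pad the data to a whole number of windows. This adds $pB=o(\mathsf T_j)$ reads, and there are $O(L^6)$ visits to windows in total.

The *transcript* $u$ lists the learner's state after each block read so far. The event that it takes a given value is a product event $\prod_kA_k(u)$ over the blocks. Hence

$$P_\Theta(u)=\prod_kP_\Theta(A_k(u)).\tag{3}$$

Since $\sigma>0$, each factor is either identically zero or smooth and positive in $\Theta$. We discard transcripts of probability zero. Put $\bar P_\ell(u)=\mathbb E[P_\Theta(u)\mid\Theta_{\le\ell}]$.

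For a function $0<\rho(u,\Theta)\le P_\Theta(u)$, let $\mathbb P_\rho$ be the joint law of the teacher and the data, reweighted by $\rho(u,\Theta)/P_\Theta(u)$. This is a sub-probability measure. Conditional laws given $(u,\Theta)$ are unchanged. Let $\nabla_i$ be the gradient in $\theta_i$ on the unit sphere orthogonal to the other features, and define

$$\mathcal J_i(\rho)=\mathbb E_\rho|\nabla_i\log\rho|^2.$$

**Proposition 1.** *Let $u$ and $u'$ be the transcripts before and after a visit to a window, and let $i>\ell\ge\ell_0$. Suppose that $\rho$ is Lipschitz in $\Theta$, that $\mathbb E_\rho|\nabla_i\log\rho|^4\le d^C$, and that*
$$0<\rho(u,\Theta)\le\min\{P_\Theta(u),\,e^{B/L^5}\bar P_\ell(u)\}.$$
*Then its extension $\tilde\rho(u',\Theta)=\rho(u,\Theta)P_\Theta(u')/P_\Theta(u)$ satisfies*
$$\mathcal J_i(\tilde\rho)\le\Big(1+(1+\eta)\frac{4B\lambda_i^2}{d(\sigma^2+2R_\ell)}\Big)\mathcal J_i(\rho)+C\frac{a_i^2}{\bar a^2}M.$$

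**A deterministic schedule.** Let $L'=(1-2\eta)L_M$ and $\tau_0=0$. Define

$$\ell_t=\max\big\{\ell_0,\ \#\{i:\lambda_i^2\tau_t>L'\}\big\},\qquad\tau_{t+1}=\tau_t+\frac{4B}{d(\sigma^2+2R_{\ell_t})}.$$

The function $V(\tau)=\sigma^2+2\sum_{i>\ell_0}\lambda_i^2\mathbf 1\{\lambda_i^2\tau\le L'\}$ is nonincreasing, so $tB\ge\frac d4\int_0^{\tau_t}V$. If $\ell_t\ge j$, then $\tau_t>L'/\lambda_j^2$, and therefore

$$tB\ge\frac{dL'}4\Big(\frac{\sigma^2}{\lambda_j^2}+2r_j-2\ell_0\Big)\ge(1-2\eta)^2\,\mathsf T_j.$$

This exceeds the number of reads. Thus $\ell_t<j$ throughout the run.

**Truncation.** Start from $\rho_0=1$. Let $\tilde\rho_t$ be the extension of $\rho_{t-1}$ through the $t$-th visit, and set

$$\rho_t=\min\{\tilde\rho_t,\ e^{B/L^5}\bar P_{\ell_t}\}.$$

The second argument does not depend on $\Theta_{>\ell_t}$. In any direction that fixes $\Theta_{\le\ell_t}$, truncation therefore either preserves the score or sets it to zero, almost everywhere. So it cannot increase Fisher information in these directions.

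In particular, $|\nabla_i\log\rho_t|$ is at most the sum of the norms of the increments of $\nabla_i\log P_\Theta(u)$. The latter score is a conditional expectation of the score of the full data set. This verifies the fourth-moment hypothesis. Iterating Proposition 1 gives, for $i>\ell_t$,

$$\mathcal J_i(\rho_t)\le\mathcal J_i(\tilde\rho_t)\le Ct\frac{a_i^2}{\bar a^2}Me^{(1+\eta)\lambda_i^2\tau_t}\le\frac{a_i^2}{\bar a^2}\,d^{2-c'}.\tag{4}$$

**Truncation removes little mass.** Consider a rotation in the plane of $\theta_i$ and $\theta_{i'}$, with $i,i'>\ell_t$. In this direction the full data set has Fisher information $4n(a_i-a_{i'})^2$. The same bound holds for $\tilde\rho_t$, because score increments are orthogonal and neither reweighting nor truncation increases their contribution. Summing over pairs gives at most $Cnr$.

Let $\bar\rho$ be the Haar average of $\tilde\rho_t$ over $\Theta_{>\ell_t}$. Apply (F1) on $SO(d-\ell_t)$ for each $(u,\Theta_{\le\ell_t})$. This gives

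$$\mathbb E_{\tilde\rho_t}\log\frac{\tilde\rho_t}{\bar\rho}\le\frac Cd\Big(\sum_{i>\ell_t}\mathcal J_i(\tilde\rho_t)+nr\Big)\le Bd^{-c'}.$$

The negative part of the logarithm has integral at most 1, and $\bar\rho\le\bar P_{\ell_t}$. By Markov's inequality, each truncation removes mass at most $CL^5d^{-c'}$. The final measure $\mathbb P_\rho$ therefore has mass $1-o(1)$.

**Alignment and risk.** Let $\Pi$ be a projector of rank at most $q=\lceil d^{1-c/2}\rceil$ that is determined by the transcript. Apply (F1) on the sphere, conditionally on the transcript and the other features. For $i\ge j$, (4) gives

$$\mathbb E_\rho|\Pi\theta_i|^2\le Cq/d+C\mathcal J_i(\rho)/d^2\le d^{-c'}.\tag{5}$$

This proves the first claim.

Let $f_{\hat S}$ be the projection of $\hat f$ onto the second Hermite chaos, so that $\mathcal R(\hat f)\ge\|\hat S-S\|_F^2$. Take $\Pi$ to project onto the top $q$ singular directions of $\hat S$. We may assume $\|\hat S-S\|_F^2\le R_{j-1}$. As $S$ has rank $r$, this implies $\|\Pi^\perp\hat S\|^2\le R_{j-1}/(q-r)$. Hence

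$$\|\hat S-S\|_F\ge\|\Pi^\perp(S-\hat S)\Theta_{\ge j}\|_F\ge\Big(\sum_{i\ge j}\lambda_i^2|\Pi^\perp\theta_i|^2\Big)^{1/2}-\Big(\frac{rR_{j-1}}{q-r}\Big)^{1/2}.$$

By (5) and Markov's inequality, the right side is $(1-o(1))\sqrt{R_{j-1}}$ with probability $1-o(1)$. ∎

### B.2 Proof of Theorem 2

By ignoring surplus samples, assume $n=\lceil(1+\varepsilon)\mathsf T_j/p\rceil$. The reserved batches contain $o(n)$ samples, so each fold has $n_0=(1-o(1))n/K$. We prove by induction on $b$ that, w.o.p.,

$$\|\hat S_{b,I}-S\|_F\le\sqrt{R_{J_b}}+o(\mu_b\sqrt{J_b}),\qquad\|\hat S_{b,I}-S\|\le3\mu_b.\tag{6}$$

The case $b=m$ gives the risk bound, since $J_m\ge j$ and $R_{J_m}+J_m\lambda_j^2=\lambda_j^2r_j$.

**The schedule.** Stage $b$ consists of

$$N_b=\Big\lceil(1+3\eta)\frac{dV_{b-1}L_M}{4m\lambda_j^2n_0}\Big\rceil\tag{7}$$

consecutive visits. Feature $i$ contributes to $R_{J_b}$ only if $b<m\lambda_j^2/\lambda_i^2$. Therefore

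$$\frac1m\sum_{b=1}^mV_{b-1}\le\sigma^2+2\lambda_j^2r_j+\eta+\frac{10}m.$$

For small $\eta$, large $m$ and $K\gg m$, it follows that $\sum_bN_bn_0\le(1+\varepsilon/2)\mathsf T_j$. So the stages fit within $p$ passes.

A student skips at most $2m(N_b/K+1)$ visits in stage $b$. Since $N_b\ge c_\sigma Kp/m$ for a constant $c_\sigma$ depending only on $\sigma$, this is at most $\eta N_b/2$ when $K$ is large.

Fix a student of level $b$, and write $\mu=\mu_b$ and $J=J_b$. If $J=0$, then (6) is immediate. Otherwise, for each of its updates let $V$ be the current variance parameter, $h=4B\mu/(dV)$ the step size, and $\tau=h\mu$. Then $\tau\asymp1/(pL)$ and $\sum\tau\ge(1+2\eta)L_M$, so

$$\gamma_{\rm tot}:=\prod(1+\tau)\ge e^{(1+\eta)L_M}.\tag{8}$$

By the induction hypothesis, w.o.p. each control variate used by this student satisfies

$$\operatorname{rank}\hat S\le r,\qquad\sigma^2+2\|S-\hat S\|_F^2+8\|S-\hat S\|^2\le V.\tag{9}$$

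**One fold.** Let $\Theta_1$ contain the top $J$ features, and let $\Lambda_1$ be the diagonal matrix of their coefficients. Let $P_2$ project onto the other features, and let $P_3=I-\Theta\Theta^\top$. Let $S_{\rm lo}$ be the part of $S$ with eigenvalues below $\lambda_j/L$. Then $S-S_{\rm lo}$ has rank at most $L^2r_j$.

For the batches of one visit, write $\hat Y_t=S+\Xi_t$. With later factors on the left, define

$$\Phi=\prod_t(I+hS+h\Xi_t),\qquad\Phi^0=\prod_t(I+hS_{\rm lo}+h\Xi_t),\qquad\gamma=(1+\tau)^{\lceil L^2\rceil}\ge e^{L^c/C}.$$

Let $\mathcal U'$ be spanned by the columns of $\Theta$ and of all the matrices $\Phi_{>t}\Theta$. Its dimension is $O(rL^2)$. The identity

$$\Phi-\Phi^0=\sum_t\Phi_{>t}\,h(S-S_{\rm lo})\,\Phi^0_{<t}\tag{10}$$

shows that $\Phi-\Phi^0$ has range in $\mathcal U'$ and rank $O(L^4r_j)$.

For a subspace $\mathcal U$, call a $d\times J$ matrix $A$ a *$\mathcal U$-witness* if

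$$\Theta_1^\top A=I,\qquad\|P_2A\|\le\tfrac12,\qquad\|P_3A\|\le2,\qquad\|P_{\mathcal U}^\perp A\|\le L^{-25}.$$

**Proposition 2.** *Fix a control variate satisfying (9) and a subspace $\mathcal U\supseteq\operatorname{span}\Theta$ of dimension at most $dL^{-20}$. W.o.p. over the fold, the following hold.*

*(a) $\|\Phi^0\|\le CL^{20}\sqrt\gamma$.*

*(b) For every $\mathcal U$-witness $A$, the matrix $D=\Theta_1^\top\Phi A$ satisfies $\|D^{-1}\|\le3/\gamma$, and $A'=\Phi AD^{-1}$ satisfies*
$$\|P_2A'\|\le\|P_2A\|+2L^{-2},\qquad\|P_3A'\|\le2,\qquad\|P_{\mathcal U'}^\perp A'\|\le L^{-25}.$$

**Chaining the folds.** Start from $A=\Theta_1$ and $\mathcal U=\operatorname{span}\Theta$. At each later visit, take $\mathcal U$ to be the space $\mathcal U'$ of the student's preceding visit. That space is determined by a different fold and by a control variate that avoids the current fold. The current control variate also avoids the current fold. So Proposition 2 applies conditionally at every visit. The witness itself may depend on the current fold, since (b) holds for all witnesses at once.

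There are at most $Kp\le KL^{1-c}$ visits, so $(CL^{20})^{Kp}=d^{o(1)}$. For the products over the whole run, we obtain a witness $A^*=\Phi_{\rm tot}\Theta_1D_{\rm tot}^{-1}$ with $\|P_2A^*\|=o(1)$, and

$$\|D_{\rm tot}^{-1}\|\le\frac{d^{o(1)}}{\gamma_{\rm tot}},\qquad\|\Phi^0_{\rm tot}\|\le d^{o(1)}\sqrt{\gamma_{\rm tot}},\qquad\operatorname{rank}(\Phi_{\rm tot}-\Phi^0_{\rm tot})\le\frac k2.$$

**The initialization.** Let $G$ be the student's initial matrix, so that $W=\Phi_{\rm tot}G$. The control variates come from lower levels, so $G$ is independent of both products. Let $H$ be an orthonormal basis of the row space of $\Phi_{\rm tot}-\Phi^0_{\rm tot}$, and put $Z=G(H^\top G)^+H^\top\Theta_1$.

By (F2), w.o.p. $H^\top Z=H^\top\Theta_1$ and $\|Z\|\le C\sqrt{d/k}$. Since $d/k=d^{o(1)}e^{L_M}$, (8) gives

$$\|A^*-\Phi_{\rm tot}ZD_{\rm tot}^{-1}\|=\|\Phi^0_{\rm tot}(\Theta_1-Z)D_{\rm tot}^{-1}\|\le d^{o(1)}\sqrt{\frac d{k\gamma_{\rm tot}}}\le d^{-c'}.$$

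After normalizing on the right, the column space of $W$ therefore contains a matrix $A$ with $\Theta_1^\top A=I$, $\|P_2A\|=o(1)$ and $\|A\|\le4$.

**Fine-tuning.** The two reserved batches are fresh. Lemma 5 in Appendix D applies to each with $V=V_0$ and $\nu=o(\mu)$. For the first,

$$\|\hat Y(0)A-\Theta_1\Lambda_1\|\le\mu\|P_2A\|+C\nu=o(\mu).$$

Thus $S_1=\Theta_1\Lambda_1\Theta_1^\top$ satisfies $\|\Pi^\perp S_1\|=o(\mu)$. For the second, $\Pi\hat Y'(0)\Pi=\Pi S\Pi+E$ with $\|E\|=o(\mu)$.

Compare $\hat S=\hat S_{b,I}$ with $S_0=\Pi S_1\Pi$, which has rank at most $J$. Optimality of $\hat S$ and Pythagoras' theorem give

$$\|\hat S-S\|_F^2\le\|S_0-S\|_F^2+2\langle E,\hat S-S_0\rangle.$$

Hence $\|\hat S-S\|_F\le\|S_0-S\|_F+2\sqrt{2J}\|E\|\le\sqrt{R_J}+o(\mu\sqrt J)$. By Weyl's inequality, $\|\hat S-\Pi S\Pi\|\le\mu+o(\mu)$. Since $0\preceq S-S_1\preceq\mu I$, we also have $\|\Pi S\Pi-S\|\le\mu+o(\mu)$. This proves (6).

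**Memory and precision.** There are $O(1)$ students, and each stores $O(dk)$ numbers, with its estimate kept in factored form. Use fixed-point numbers with $\lceil L^5\rceil$ bits on each side of the point. The total is $O(dkL^5)\le M$ bits.

A student performs $O(L^3)$ updates, and w.o.p. each has operator norm at most $d^C$. So no overflow occurs, and the accumulated rounding error is at most $e^{-L^4}$. The matrix $A$ above is a combination of the columns of $W$ with polynomially bounded coefficients, and $\mu\ge d^{-1/c}$. Rounding therefore affects none of the estimates. ∎

### B.3 Proof of Corollary 1 and Remark 2

Let $\alpha<1/2$ and $j=\lceil ur\rceil$ with $u\in(0,1]$. Riemann sums give $r\lambda_j^2\to(1-2\alpha)u^{-2\alpha}$ and $R_j\to1-u^{1-2\alpha}$. Hence

$$\frac{\mathsf T_j}{drL_M}\to\frac{(\sigma^2+2)u^{2\alpha}-4\alpha u}{4(1-2\alpha)}.$$

For $\alpha>0$, this limit is continuous and strictly increasing in $u$. Apply Theorems 1 and 2 on either side of the stated value of $u$, decreasing $c$ if needed. For $\alpha=0$, use $j=1$ in Theorem 1 and $j=r$ in Theorem 2.

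For $\alpha>1/2$ and $1\ll j\ll r$, we have $\lambda_j^2\sim j^{-2\alpha}/\zeta(2\alpha)$ and $R_j\sim j\lambda_j^2/(2\alpha-1)$. So $r_j\asymp j=o(\lambda_j^{-2})$. Apply the theorems at $j\sim(1\pm\delta)j_*$ and let $\delta\to0$.

For Remark 2, the mutual information between $\Theta$ and the data is at most $n/\sigma^2=o(dr)$. By (F1), we can couple $\Theta$ with a Haar frame $\Theta'$, independent of the data, such that $\mathbb E\|\Theta-\Theta'\|_F^2=o(r)$. For every $\delta>0$, the corresponding teacher $S'$ satisfies

$$\mathbb E\|S-S'\|_F^2\le16\sum_{i\le\delta r}\lambda_i^2+4\lambda_{\lceil\delta r\rceil}^2\,o(r).$$

So this expectation tends to zero. On the other hand, any $\hat S$ computed from the data has $\mathbb E\|\hat S-S'\|_F^2\ge1-\|\mathbb ES'\|_F^2\ge1-r/d$. ∎

## C Deferred Proofs for the Lower Bound

We work in the setting of Proposition 1. Write $a=a_i$, and let $\|\cdot\|_\rho$ be the $L^2(\mathbb P_\rho)$ norm. Events that are negligible under the true law are negligible under $\mathbb P_\rho$.

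For a block $k$ in the current window, let $X_k\in\mathbb R^{d\times d}$, $y_k$ and $\epsilon_k$ be its inputs, labels and noise. Define

$$\xi_k=2a\,\epsilon_k\circ X_k\theta_i,\qquad g_k=\nabla_i\log P_\Theta(A_k(u')),\qquad s=\nabla_i\log\tilde\rho.$$

Differentiating the Gaussian likelihood gives $g_k=\mathbb E[(I-\Theta\Theta^\top)X_k^\top\xi_k\mid u',\Theta]$. By (3), reading block $k$ changes only that block's term in the score, and the change is a martingale increment. Therefore

$$\mathcal J_i(\tilde\rho)=\|s\|_\rho^2\le\mathcal J_i(\rho)+\sum_k\|g_k\|_\rho^2.\tag{11}$$

### C.1 Random projection

Let $d_0=\lceil d/L\rceil$. Given $\Theta$, draw a uniform orthonormal $d\times d_0$ frame $F$ orthogonal to $\Theta$, independently of the data. The frame is used only in the analysis, as is the auxiliary projection in [OAI26]. Let $P$ project onto the orthogonal complement of $(\Theta,F)$.

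Put $\Gamma_k=X_kF$ and $X_k^0=X_k(I-FF^\top)$. Let $\bar\Gamma_k$ be the mean of a standard Gaussian matrix conditioned on the section

$$\{\Gamma:(X_k^0+\Gamma F^\top,y_k)\in A_k(u')\}.$$

It is a function of $(u',F,X_k^0,y_k)$ alone. The labels do not involve $\Gamma_k$. By (3), $\bar\Gamma_k$ is therefore the conditional mean of $\Gamma_k$ given $u'$, $\Theta$, $F$, and the matrices $X^0$ and noise variables of all blocks.

**Lemma 1.** *We have $\|g_k\|_\rho^2\le(d/d_0)\|\bar\Gamma_k^\top\xi_k\|_\rho^2$. Moreover, w.o.p. $\|\bar\Gamma_k\|\le3\sqrt d$ and $\|\bar\Gamma_k\|_F^2\le M':=4pM$.*

*Proof.* The tower property gives $F^\top g_k=\mathbb E[\bar\Gamma_k^\top\xi_k\mid u',\Theta,F]$. Averaging over $F$ gives $\|F^\top g_k\|_\rho^2=\frac{d_0}{d-r}\|g_k\|_\rho^2$. The first claim follows from Jensen's inequality. Jensen's inequality and (F2) also give $\mathbb E(\|\bar\Gamma_k\|-2\sqrt d)_+\le e^{-c'd}$, which proves the second.

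For the third, fix everything except $\Gamma_k$. The transcript is then determined by the at most $p$ states that follow block $k$, so it takes at most $2^{pM}$ values. The corresponding sections partition the space of $\Gamma_k$. Except with probability $e^{-d}$, the realized section has Gaussian measure at least $2^{-pM}e^{-d}$. Now apply (F2). ∎

### C.2 Integration by parts

**Lemma 2.** *With $N=d-r+1-d_0$,*
$$\|\bar\Gamma_k^\top\xi_k\|_\rho\le\frac{2a}N\|\bar\Gamma_k^\top(\epsilon_k\circ X_kPs)\|_\rho+CaL\big(\sqrt{M'}+aL\|s\|_\rho+\|g_k\|_\rho\big).$$

*Proof.* Drop the index $k$, and write $\theta=\theta_i$ and $z=X\theta$. Condition on $u'$, $F$, $X$, $y$ and the other features $\Theta_{-i}$. This fixes $\bar\Gamma$ and the vector $\tilde y=a(z^2-1)+\epsilon$, where powers act entrywise.

The feature $\theta$ lies on the unit sphere $\mathbb S$ of the $N$-dimensional space $H=(\Theta_{-i},F)^\perp$. By (3), its conditional law $\nu$ has density proportional to

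$$\frac{\tilde\rho(u',\Theta)}{P_\Theta(A_k(u'))}\,e^{-\mathcal H(\theta)},\qquad\mathcal H(\theta)=\tfrac12|\tilde y-a(z^2-1)|^2.$$

Its spherical score is $v-\nabla_{\mathbb S}\mathcal H$, where $v=P(s-g)$.

We restrict to the event on which the bounds of Lemma 1 hold, $\|X\|\le3\sqrt d$, and $\|\tilde y\|_\infty\le L$. This event is determined by the conditioning. Its complement and the event $\|z\|_\infty>L$ are negligible. All variables involved have polynomially bounded moments of the required orders, so these events contribute only $a\,d^{-\omega(1)}$ to the claimed inequality.

*Step 1: a coarse bound.* Choose an even $C^2$ function $\phi$ equal to $t^2-1$ on $[-L,L]$, with $|\phi|\le CL^2$, $|\phi'|\le CL$ and $|\phi''|\le C$. Put $\mathcal H_0(\theta)=\frac12|\tilde y-a\phi(X\theta)|^2$. Its Euclidean Hessian has norm at most $CaLd=o(d)$, and its gradient vanishes at the origin. So the symmetric measure $\nu_0\propto e^{-\mathcal H_0}$ on $\mathbb S$ satisfies (F1) with $\kappa=d/2$.

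Since $\mathcal H=\mathcal H_0$ when $\|z\|_\infty\le L$, the Fisher information of $\nu$ relative to $\nu_0$ has integral at most $2\|v\|_\rho^2+1$.

Let $\Psi$ be an odd $\Lambda$-Lipschitz map on $\mathbb S$, and let $Y$ be a matrix. Both may depend on the conditioning. Under $\nu_0$, the vector $\Psi$ is centered, with covariance at most $2\Lambda^2/d$. Transporting $\nu$ to $\nu_0$ by (F1) gives

$$\|Y\Psi\|_\rho\le C\Lambda\Big(\frac{\sup\|Y\|_F}{\sqrt d}+\frac{\sup\|Y\|}d\,(\|v\|_\rho+1)\Big).\tag{12}$$

*Step 2: linearization.* From now on let $Y=2a\,\bar\Gamma^\top\operatorname{diag}(\tilde y)XP_H$. Then $\|Y\|_F\le CaL\sqrt{dM'}$ and $\|Y\|\le CaLd$. Moreover,

$$\bar\Gamma^\top\xi=Y\theta-2a^2\bar\Gamma^\top(z^3-z).$$

Clipping $z$ to $[-L,L]$ makes $z^3-z$ an odd $CL^2\sqrt d$-Lipschitz function of $\theta$. The map $\nabla_{\mathbb S}\mathcal H_0$ is odd and $CaLd$-Lipschitz. Two applications of (12) give

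$$a^2\|\bar\Gamma^\top(z^3-z)\|_\rho+N^{-1}\|Y\nabla_{\mathbb S}\mathcal H\|_\rho\le Ca^2L^2\big(\sqrt{M'}+\|v\|_\rho\big).\tag{13}$$

*Step 3: the main term.* On the sphere, $\frac12\Delta_{\mathbb S}|Y\theta|^2=\|Y\|_F^2-N|Y\theta|^2$. Integrating by parts against $\nu$ gives

$$N\,\mathbb E_\nu|Y\theta|^2=\|Y\|_F^2+\mathbb E_\nu\langle Y\theta,\,Y(v-\nabla_{\mathbb S}\mathcal H)\rangle.$$

By Cauchy–Schwarz,

$$\|Y\theta\|_\rho\le N^{-1}\|Yv\|_\rho+N^{-1}\|Y\nabla_{\mathbb S}\mathcal H\|_\rho+CaL\sqrt{M'}.$$

Finally,

$$Yv=2a\,\bar\Gamma^\top(\epsilon\circ XPs)+2a^2\bar\Gamma^\top\big((z^2-1)\circ XPs\big)-YPg.$$

When $\|z\|_\infty\le L$, the last two terms have norms at most $Ca^2L^2d|s|$ and $CaLd|g|$. Combining these bounds with (13) proves the lemma. ∎

### C.3 Unlearned features as noise

Let $X$ now denote the $B\times d$ input matrix of the whole window, with rows $x_b$. Fix a small constant $\delta>0$, and split the noise into independent standard Gaussian parts, $\epsilon=\sqrt{1-\delta}\,\epsilon'+\sqrt\delta\,\epsilon''$. Define

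$$\chi_b=\sum_{i'>\ell}a_{i'}(\langle\theta_{i'},x_b\rangle^2-1),\qquad h=\chi+\sqrt\delta\,\epsilon'',\qquad\bar y=h+\sqrt{1-\delta}\,\epsilon'.$$

Put $\varsigma^2=2R_\ell/\sigma^2$ and $\vartheta=1/(1+\varsigma^2)$. Let $\varphi$ be the density of $\mathcal N(0,\varsigma^2+\delta)$. Let $\pi$ denote conditional densities under the true law, given $(\Theta_{\le\ell},F)$.

**Lemma 3.** *W.o.p., $Z:=\log\big(\pi(h\mid X)/\prod_b\varphi(h_b)\big)\le C_\delta B/L^5$.*

*Proof.* Let $\mathcal F_b$ be generated by $(\Theta_{\le\ell},F,x_{\le b},h_{\le b})$. Write $Z=\sum_b\zeta_b$, where $\zeta_b=\log\big(\pi(h_b\mid x_b,\mathcal F_{b-1})/\varphi(h_b)\big)$. We have $\zeta_b\le C_\delta(1+h_b^2)$ and $\mathbb Ee^{-\zeta_b}\le1$, so every fixed moment of $\zeta_b$ is bounded. Burkholder's inequality bounds the $L^q$ norm of $Z-\sum_b\mathbb E[\zeta_b\mid\mathcal F_{b-1}]$ by $C_{q,\delta}\sqrt B$ for every $q$. So this difference is at most $B^{3/4}$ w.o.p.

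By convexity of relative entropy,

$$\mathbb E[\zeta_b\mid\mathcal F_{b-1}]\le\frac1{2\delta}\,\mathbb E_{x_b}W_2^2\big(\mathrm{Law}(\chi_b\mid x_b,\mathcal F_{b-1}),\ \mathcal N(0,\varsigma^2)\big).$$

We bound this distance with three couplings.

*From the posterior to the prior.* W.o.p., $|h|^2\le CB$ and every partial sum of the $\zeta_b$ is at least $-B$. The posterior of $\Theta_{>\ell}$ given $\mathcal F_{b-1}$ then has density at most $e^{C_\delta B}$ relative to Haar measure on frames in $(\Theta_{\le\ell},F)^\perp$. By (F1), it couples to a Haar frame $\Theta'$ with $\mathbb E\|\Theta_{>\ell}-\Theta'\|_F^2\le C_\delta B/d$. The coupling is independent of $x_b$. So it changes $\chi_b$ by at most $8\bar a^2C_\delta B/d\le C_\delta L^{-5}$ in mean square.

*From Haar to Gaussian.* Let $\bar x$ be the projection of $x_b$ onto $(\Theta_{\le\ell},F)^\perp$, and let $g$ be an independent standard Gaussian vector of the same dimension. Given $x_b$, the vector $\Theta'^\top x_b$ has the law of $r-\ell$ coordinates of $|\bar x|g/|g|$. Replacing $|\bar x|/|g|$ by 1 costs at most $C(\sum a_{i'})^2/d\le Cr/d$ in mean square.

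*A central limit step.* For independent Brownian motions $\beta_{i'}$, write $\sum a_{i'}(\beta_{i'}(1)^2-1)=\int_0^12(\sum a_{i'}^2\beta_{i'}(t)^2)^{1/2}d\beta$, where $\beta$ is a Brownian motion. Replacing the integrand by $2(t\sum a_{i'}^2)^{1/2}$ yields an $\mathcal N(0,\varsigma^2)$ variable. By Itô's isometry, the cost is at most $4\sum a_{i'}^4/\sum a_{i'}^2\le4\bar a^2$.

The three costs sum to at most $C_\delta L^{-5}$. ∎

**Lemma 4.** *Outside an event that is negligible under $\mathbb P_\rho$, every unit vector $v$ satisfies*
$$\sum_k|\bar\Gamma_k^\top(\epsilon_k\circ X_kPv)|^2\le(1+\eta/4)\,\vartheta\,d_0B.$$

*Proof.* Write $\epsilon=\epsilon^\parallel+\epsilon^\perp$, where

$$\epsilon^\parallel=(1-\delta)\vartheta\,\bar y+\sqrt\delta\,\epsilon'',\qquad\epsilon^\perp=\sqrt{1-\delta}\,\epsilon'-(1-\delta)\vartheta\,\bar y.$$

*Step 1: the contribution of $\epsilon^\parallel$.* Each coordinate of $\epsilon^\parallel$ has second moment at most $\vartheta_\delta=(\sqrt\vartheta+\sqrt\delta)^2$. Under the true law given $(\Theta,F)$, the matrices $T_k=\Gamma_k^\top\operatorname{diag}(\epsilon_k^\parallel)X_kP$ are independent. The three factors $\Gamma_k$, $\epsilon_k^\parallel$ and $X_kP$ are independent too, so $\mathbb ET_k^\top T_k\preceq\vartheta_\delta d_0d\,I$.

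We have $\|T_k\|^2\le CL^4d^2$ w.o.p., and $w\ge d^c$. Truncation and (F3) show that the stacked matrix $(T_k)_k$ has norm at most $(1+o(1))\sqrt{\vartheta_\delta d_0B}$, with expected excess $d^{-\omega(1)}$. Replacing each $\Gamma_k$ by $\bar\Gamma_k$ amounts to taking a conditional expectation of this stacked matrix. By Jensen's inequality, the bound still holds w.o.p.

*Step 2: a change of measure.* Factor $P_\Theta(u)=\alpha_u(\Theta)\beta_u(\Theta)$ in (3), where $\alpha$ collects the blocks of the current window and $\beta$ collects the others. The probability $\bar P_\ell(u)$ is a product of conditional probabilities of successive states. Factor it as $\alpha_u^0\beta_u^0$, according to whether a state follows a block inside or outside the window.

Choosing each conditional probability from either of two laws defines another law on transcripts. So $\sum_u\alpha_u^0\beta_u(\Theta)\le1$, and Markov's inequality gives $\alpha_u^0\le e^d\alpha_u(\Theta)$ w.o.p.

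Let $\mathbf 1_{u'}(X,y)$ indicate that every block of the window lies in its set $A_k(u')$. Under $\mathbb P_\rho$, given $\Theta$, $F$ and the variables of the window, the mass of $u'$ is

$$\mathbf 1_{u'}(X,y)\,\frac{\rho(u,\Theta)}{\alpha_u(\Theta)}\le e^{B/L^5+d}\,\mathbf 1_{u'}(X,y)\,\beta_u^0$$

whenever $\alpha_u^0\le e^d\alpha_u(\Theta)$. The expression $\mathbf 1_{u'}(X,y)\beta_u^0$ is a sub-probability kernel. It runs the learner on the window and draws all other states from the conditional probabilities of $\bar P_\ell$. It depends only on $(\Theta_{\le\ell},X,\bar y)$.

Now integrate out $\Theta_{>\ell}$ and apply Lemma 3. Outside a negligible event, the law of $(\Theta_{\le\ell},F,X,h,\epsilon',u')$ under $\mathbb P_\rho$ is at most $e^{C_\delta B/L^5}$ times a reference measure $\mathbb Q$. Under $\mathbb Q$, the vector $h$ has independent $\mathcal N(0,\varsigma^2+\delta)$ coordinates and is independent of $(\Theta_{\le\ell},F,X,\epsilon')$, and $u'$ is drawn from the kernel above.

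Under $\mathbb Q$, the vectors $\epsilon^\perp$ and $\bar y$ are jointly Gaussian and uncorrelated. Hence $\epsilon^\perp$ is independent of $X$ and all the $\bar\Gamma_k$. Its coordinates are independent, with variance at most 1.

*Step 3: the contribution of $\epsilon^\perp$.* Fix $v$ in a $\frac12$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. Split $Xv=q+q'$, where $q$ keeps the entries of absolute value at most $L$. On the event of Lemma 1, (F2) gives

$$\Big(\sum_k|\bar\Gamma_k^\top(\epsilon_k^\perp\circ q_k)|^2\Big)^{1/2}\le L\sqrt{wM'}+\frac{3\sqrt{dB}}L=o(\sqrt{d_0B}),$$

except on a set of $\mathbb Q$-measure $e^{-B/(2L^4)}$. After multiplication by $5^de^{C_\delta B/L^5}$, this measure is still negligible.

By (F2) and a union bound, w.o.p. every set of $d$ rows of $X$ has squared operator norm at most $CdL$. So $q'$ has fewer than $d$ nonzero entries, and $|q'|^2\le CdL$. Since $\|\epsilon^\perp\|_\infty\le L^2$ w.o.p., the contribution of $q'$ to the sum of squares is at most $Cd^2L^5=o(d_0B)$.

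The map $v\mapsto(\bar\Gamma_k^\top(\epsilon_k^\perp\circ X_kv))_k$ is linear, so its operator norm is $o(\sqrt{d_0B})$. Since $\vartheta\ge\sigma^2/(\sigma^2+2)$, choosing $\delta$ small completes the proof. ∎

### C.4 Proof of Proposition 1

Let $G=\sum_k\|g_k\|_\rho^2$. Combine Lemmas 1 and 2, take the Euclidean norm over the $w$ blocks, and apply Lemma 4. The exceptional event of that lemma is absorbed by the fourth-moment hypothesis. Using $N\sim d$ and $B=wd$, we obtain

$$\sqrt G\le(1+o(1))\,2a\sqrt{(1+\eta/4)\vartheta w}\,\|s\|_\rho+CaL^{3/2}\big(\sqrt{wM'}+aL\sqrt w\,\|s\|_\rho+\sqrt G\big).$$

Since $a\le Cd^{-c}$, this implies

$$G\le(1+\eta/2)\,4a^2w\vartheta\,\mathcal J_i(\tilde\rho)+Ca^2wL^3M'.$$

Here $4a^2w\vartheta=4B\lambda_i^2/(d(\sigma^2+2R_\ell))\le4L^{-5}$. As $p\le L^2$, the last term is at most $C(a/\bar a)^2M$. Substituting into (11) and rearranging proves the proposition. ∎

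## D Deferred Proofs for the Algorithm

### D.1 Noise characterization

**Lemma 5.** *Let $\hat S$ be fixed and satisfy (9) with $V\le C$. Let $d^{1+c}\le B\le d^C$, and put $\Xi=\hat Y(\hat S)-S$ and $\nu=\sqrt{dV/(4B)}$. For any fixed $Q$ with at most $3dL^{-20}$ orthonormal columns, w.o.p.*
$$\|Q^\top\Xi Q\|\le L^{-5}\nu,\qquad\|\Xi Q\|\le(1+L^{-5})\nu.$$

*Proof.* Let $\Delta=S-\hat S$, and let $e=f_\Delta(x)+\sigma\epsilon$ be the residual. Enlarge $Q$ to have $q\asymp dL^{-20}$ columns whose span contains the range of $\Delta$. Gaussian integration by parts gives

$$\mathbb E[e\,xx^\top]=2\Delta,\qquad\mathbb E[e^2xx^\top]=(\sigma^2+2\|\Delta\|_F^2)I+8\Delta^2\preceq VI.$$

Truncate to $|e|\le L^2$ and $|Q^\top x|^2\le2q$. This changes expectations by $d^{-\omega(1)}$. Then (F3) gives, w.o.p.,

$$\|Q^\top\Xi Q\|\le CL\sqrt{q/B}\le CL^{-9}\nu,\qquad\|\operatorname{diag}(e)XQ\|^2\le(1+d^{-c'})BV.$$

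Let $Q_\perp$ complete $Q$ to an orthonormal basis. We have $Q_\perp^\top\Xi Q=\frac1{2B}(XQ_\perp)^\top\operatorname{diag}(e)XQ$, and $XQ_\perp$ is standard Gaussian and independent of the other factors. By (F2), this matrix has norm at most $\frac1{2B}(\sqrt d+\sqrt q+L)\|\operatorname{diag}(e)XQ\|\le(1+CL^{-10})\nu$ w.o.p. ∎

### D.2 Proof of Proposition 2

Note that $h\nu=\sqrt\tau$ and $\tau\le C/L$. Within one visit the batches are independent. So Lemma 5 applies at each step to any thin subspace determined by the earlier batches.

*Part (a).* On a subspace where Lemma 5 holds, the factor $I+hS_{\rm lo}+h\Xi_t$ has norm at most $\sqrt{1+\tau+CL^{-5}}+\tau/L$. Following the images of a fixed subspace of dimension at most $dL^{-20}$, we find that $\Phi^0$ has norm at most $C\sqrt\gamma$ on it. The space $\mathbb R^d$ is an orthogonal sum of at most $2L^{20}$ such subspaces, which proves (a).

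*Part (b), for matrices in a thin subspace.* Fix a subspace $\mathcal V$ of dimension at most $2dL^{-20}$. At step $t$, apply Lemma 5 to the span of $\Theta$ and $\Phi_{<t}\mathcal V$.

Let $A$ have columns in $\Phi_{<t}\mathcal V$, with $\Theta_1^\top A=I$, $x_2=\|P_2A\|\le1$ and $x_3=\|P_3A\|\le4$. Then $\|A\|^2\le2+x_3^2$, and $\tilde A=(I+hS+h\Xi_t)A$ satisfies

$$\|\Theta_1^\top\tilde A-(I+h\Lambda_1)\|\le CL^{-5},\qquad\|P_2\tilde A\|\le(1+\tau)x_2+CL^{-5},$$
$$\|P_3\tilde A\|^2\le x_3^2+\tau(2+x_3^2)+CL^{-5}.$$

The first estimate of Lemma 5 controls the components along $\Theta$ and the cross term in the last line. The second controls the squared noise.

Since $I+h\Lambda_1\succeq(1+\tau)I$, the normalized matrix $\tilde A(\Theta_1^\top\tilde A)^{-1}$ has

$$x_2'\le x_2+CL^{-5},\qquad x_3'^2-2\le\frac{x_3^2-2}{1+\tau}+CL^{-5}.$$

Iterate over the $\lceil L^2\rceil$ batches, and write $\mathcal M(A)=\Phi A(\Theta_1^\top\Phi A)^{-1}$. W.o.p., every $A$ with columns in $\mathcal V$, $\Theta_1^\top A=I$, $\|P_2A\|\le\frac12$ and $\|P_3A\|\le3$ satisfies

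$$\|(\Theta_1^\top\Phi A)^{-1}\|\le\frac2\gamma,\qquad\|P_2\mathcal M(A)\|\le\|P_2A\|+L^{-2},\qquad\|P_3\mathcal M(A)\|\le\frac32.\tag{14}$$

*Part (b), for all witnesses.* Split the range of $P_3$ into at most $2L^{20}$ orthogonal subspaces $\mathcal Q$, each of dimension at most $dL^{-20}$. W.o.p., (14) holds for all the spaces $\mathcal V=\mathcal U+\mathcal Q$.

Given a witness $A$, put $\bar A=P_{\mathcal U}A$, to which (14) applies. Define

$$\bar D=\Theta_1^\top\Phi\bar A,\qquad\Omega=\bar D^{-1}\Theta_1^\top\Phi,\qquad\Psi=\Phi-\mathcal M(\bar A)\Theta_1^\top\Phi.$$

For any $E=P_3E$, direct multiplication gives

$$\Theta_1^\top\Phi(\bar A+E)=\bar D(I+\Omega E),\qquad\mathcal M(\bar A+E)=\mathcal M(\bar A)+\Psi E(I+\Omega E)^{-1}\bar D^{-1}.\tag{15}$$

If $E$ has columns in a single $\mathcal Q$ and $\|E\|\le1$, then (14) applies to $\bar A+E$. So $I+\Omega E$ is invertible for every such $E$. This forces $\|\Omega P_{\mathcal Q}\|\le1$.

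Next, take any $E_0$ with columns in $\mathcal Q$ and $\|E_0\|\le\frac12$, and set $E=E_0(I-\Omega E_0)^{-1}$. Then $\|E\|\le1$ and $E(I+\Omega E)^{-1}=E_0$. Both values of $\mathcal M$ in (15) have norm at most 3, so $\|\Psi E_0\bar D^{-1}\|\le6$. Maximizing over $E_0$ gives $\|\Psi P_{\mathcal Q}\|\,\|\bar D^{-1}\|\le12$. Summing over the subspaces $\mathcal Q$ gives

$$\|\Omega P_3\|\le2L^{20},\qquad\|\Psi P_3\|\,\|\bar D^{-1}\|\le24L^{20}.$$

Now apply (15) to $E=A-\bar A$, whose norm is at most $L^{-25}$. We obtain $\|D^{-1}\|\le3/\gamma$ and $\|A'-\mathcal M(\bar A)\|\le CL^{-5}$. Together with (14), this proves the bounds on $P_2A'$ and $P_3A'$. Finally, (10) and part (a) give

$$\|P_{\mathcal U'}^\perp A'\|\le\|\Phi^0\|\,\|A\|\,\|D^{-1}\|\le CL^{20}\gamma^{-1/2}\le L^{-25},$$

because $\gamma\ge e^{L^c/C}$. ∎
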